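# Dimension-Free Convergence of Centralized and Collective Neurodynamic Approaches for L₁-Minimization Under Robust Recoverability

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neurodynamic approaches to L₁-minimization are motivated by the expectation that their settling time does not grow with the problem size. This article proves that expectation for the unmodified augmented Lagrangian network of Zhao, Liao, He, and Tang. We assume that L₁-minimization recovers the $s$-sparse signal robustly, and that the signal, the initial state, and the initial output have norm $O(\sqrt s)$. The output error is then $O(\sqrt s/t)$ until this bound reaches the noise level. Without noise, accuracy $\varepsilon$ is reached in time $O(\alpha^{-1}\log(2s)+\log(1/\varepsilon))$, where $\alpha\le1$ bounds the nonzero magnitudes from below. The constants depend neither on the dimensions nor on the norm of the sensing matrix. For Gaussian matrices, this holds with high probability at any fixed margin above the Donoho–Tanner threshold. The orders $\sqrt s/t$ and $\alpha^{-1}\log s$ are attained, and robust recovery is necessary for dimension-free convergence uniformly over signals. By contrast, the derivative-feedback network of the same authors has modes of decay rate $O(m/n)$ on $m\times n$ Gaussian matrices, and their row-decomposed collective network can oscillate forever. Finally, we give two collective networks that attain the centralized bounds, up to a logarithm of the number of agents, when the consensus gain exceeds an explicit threshold.**

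***Index Terms*—Centralized and collective neurodynamic approaches, error bound, exponential convergence, L₁-minimization, settling time.**

## I. Introduction

A sparse signal $x^*\in R^n$ is commonly reconstructed from measurements $b=Ax^*\in R^m$ by solving

$$\min\ \|x\|_1,\quad \text{s.t. } Ax=b \tag{1}$$

or the penalized problem

$$\min\ \tfrac12\|Ax-b\|^2+\ell\|x\|_1. \tag{2}$$

Problem (1) is exact under the restricted isometry property (RIP) [2], whereas (2) has a bias governed by $\ell$. A circuit updates all its neurons at once, so it is attractive for large problems. That advantage depends on the settling time staying bounded as the problem grows, which is the question studied here.

### A. Centralized Neurodynamic Approaches

For (2), Balavoine *et al.* [3] obtained an RIP-based exponential rate for the locally competitive algorithm by bounding its active set. Centorrino *et al.* [4] proved linear-exponential convergence of a related network. Fixed-time flows for (2) appear in [5] and [6].

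For (1), the network of Liu and Wang [7] needs $(AA^T)^{-1}$, and that of Feng *et al.* [8] has a local guarantee. Zhao *et al.* [1] gave two globally convergent networks with no inverse and no tradeoff parameter, but no rate.

General theory does not supply a dimension-free rate for these networks. Polyhedral error bounds give exponential convergence of primal–dual flows [9] and of linearized Bregman iterations [10]. Their Hoffman-type constants, however, involve large submatrices of $A$, which the RIP does not control. Demanet and Zhang [11] found the eventual rate of the Douglas–Rachford iteration, after a transient. Saoud [12] recently gave identification criteria and exponential estimates for sparse primal–dual dynamics under strict margin conditions.

Three other lines of work are close to ours. Osher *et al.* [13] obtained a time of order $\alpha^{-1}\log s$ for the inverse scale space inclusion, under an irrepresentability condition that keeps the trajectory on the true support. Robust recovery inequalities yield linear rates for restarted algorithms [14]–[16], which reset their parameters on a schedule. Early stopping of averaged primal–dual iterates was analyzed in [17]. Here the network is autonomous, its output is not averaged, and its active set is unrestricted.

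### B. Collective Neurodynamic Approaches

Mota *et al.* [18] solved (1) with the rows or columns of $A$ divided among agents, and [1] proposed a collective network for each case. Li *et al.* [19] recently certified exponential convergence for a distributed nonnegative penalized problem through a matrix inequality that is checked for each instance. We know of no earlier dimension-free settling time for a collective network solving (1).

The contributions of this article are as follows.

1) Under robust recoverability and a bound on the amplitudes, the augmented Lagrangian network of [1] has a dimension-free error bound and a dimension-free exponential rate (Theorems 1 and 2). The key step is that robust recovery of the primal solution also controls the distance to the set of dual solutions.
2) Uniformly over sparse signals, robust recoverability is also necessary (Theorem 3). The dependence on $s$ and $\alpha$ is attained (Example 2).
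3) The derivative-feedback network of [1] is not dimension-free, under any scaling of $A$ (Theorem 4).
4) When (1) has a unique solution, we determine exactly when the row-decomposed network of [1] converges. In particular, [1, Th. 4] needs an additional hypothesis (Theorem 5).
5) With a sufficient consensus gain, two collective networks inherit the bounds in 1) on every connected graph (Theorem 6).

Section II collects preliminaries. Sections III and IV treat centralized and collective networks. Section V gives analytic examples, and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $a_+=\max\{a,0\}$. The support of $x^*$ is $S$, and $A_S$ is the corresponding column submatrix. A network *starts at rest* if all its states are initially zero.

### A. Projection Operator and Subdifferential

Let $\Omega=-\Omega$ be a nonempty compact convex set with projection $P_\Omega$, and put

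$$f(x)=\max_{\theta\in\Omega}\theta^Tx,\qquad \Psi(w)=w-P_\Omega(w).$$

Then $\partial f(x)=\{\theta\in\Omega:\theta^Tx=f(x)\}$. The pair $x=\Psi(w)$, $\theta=P_\Omega(w)$ is the unique pair satisfying

$$w=x+\theta,\qquad \theta\in\partial f(x). \tag{3}$$

For $\Omega=[-1,1]^n$, $f$ is the L₁-norm and $\Psi$ is soft thresholding. Definition 1, Lemmas 3 and 4, and Theorem 1 apply to general $\Omega$. Elsewhere $\Omega$ is the cube unless stated otherwise.

### B. Robust Recovery Condition

*Definition 1:* Let $K,s\ge1$. The vector $x^*$ is *$(K,s)$-recoverable* if $F=\partial f(x^*)$ contains a vector of norm at most $\sqrt s$ and

$$\|x-x^*\|\le K\left(\|A(x-x^*)\|+\frac{(f(x)-f(x^*))_+}{\sqrt s}\right)\quad\forall x. \tag{4}$$

For the L₁-norm, the first requirement says that $x^*$ is $s$-sparse. Let $\phi(u)=\max_{\theta\in F}\theta^Tu$ be the directional derivative of $f$ at $x^*$. By convexity and scaling, (4) is equivalent to

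$$\|u\|\le K\big(\|Au\|+\phi(u)_+/\sqrt s\big)\quad\forall u. \tag{5}$$

*Lemma 1 [2, Ths. 4.25 and 6.13]:* If the restricted isometry constant of $A$ satisfies $\delta_{2s}<4/\sqrt{41}$, then every $s$-sparse vector is $(K,s)$-recoverable, with $K$ depending only on $\delta_{2s}$.

*Lemma 2 [2, Th. 4.30]:* If $x^*$ is the unique solution of (1), then $A_S$ is injective. Moreover, some $\theta^*=A^Ty^*$ equals $\operatorname{sign}(x_i^*)$ on $S$ and satisfies $|\theta_i^*|<1$ off $S$.

### C. Algebraic Graph Theory

The $h\ge2$ agents form a connected undirected graph. Its Laplacian $L$ has smallest positive eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_h$. We also write $L$ for its action on stacked vectors. Its kernel consists of the consensus vectors, and its range consists of the vectors whose blocks sum to zero.

## III. Centralized Neurodynamic Approaches for Problem (1)

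### A. The Networks and Their Basic Properties

With $x=\Psi(w)$, the augmented Lagrangian network [1, eq. (8)] is

$$\dot w=-P_\Omega(w)-A^T\lambda-A^T(Ax-b),\qquad \dot\lambda=Ax-b \tag{6}$$

and the derivative-feedback network [1, eq. (9)] is

$$\dot w=-P_\Omega(w)-A^T\lambda,\qquad \dot\lambda=Ax-b+A\dot w. \tag{7}$$

Both vector fields are globally Lipschitz. The substitution $y=-\lambda$, $z=w+A^T\lambda$ turns (6) into

$$x=\Psi(z+A^Ty),\qquad \dot z=x-z,\qquad \dot y=b-Ax. \tag{8}$$

This is the saddle flow of a proximally regularized Lagrangian, a class studied in [20] and [21]. We work with the state $(z,y)$.

Let $b=Ax^*+\xi$, where $\xi$ is a constant noise vector. Put $\theta=P_\Omega(w)$ and

$$d=x-x^*,\qquad e=x-z=A^Ty-\theta,\qquad v=(e,\dot y),$$

$$g=f(x^*)-\theta^Tx^*\ge0,\qquad Y^*=\{y:A^Ty\in F\}.$$

Thus $v$ is the velocity of the state, and $\dot y=\xi-Ad$. For $y^*\in Y^*$, define

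$$U=\tfrac12\|z-x^*\|^2+\tfrac12\|y-y^*\|^2,\qquad V=\tfrac12\|d\|^2+g+\tfrac12\|y-y^*\|^2$$

and $W=U+V$. The function $V$ is the Lyapunov function of [1] in different notation.

*Lemma 3:* The distance between two trajectories of (8) is nonincreasing. For almost every $t$,

$$\frac{d}{dt}\|v\|^2\le-2\|\dot e\|^2,\qquad \dot g=(Ad)^T\dot y-d^T\dot e, \tag{9}$$

$$\dot U\le\xi^T(y-y^*),\qquad \dot W\le-\|v\|^2-2g+\xi^T(\dot y+2y-2y^*). \tag{10}$$

*Proof:* Let $\Delta$ denote the difference between two trajectories. Since $z=x-e$ and $A^Ty=e+\theta$, monotonicity of $\partial f$ gives

$$\frac12\frac d{dt}\big(\|\Delta z\|^2+\|\Delta y\|^2\big)=-\|\Delta e\|^2-\Delta x^T\Delta\theta\le0.$$

The functions $x$, $\theta$, and $v$ are locally Lipschitz in $t$. The same computation gives $\frac12\frac d{dt}\|v\|^2=-\|\dot e\|^2-\dot x^T\dot\theta$, and $\dot x^T\dot\theta\ge0$.

By (3), the function $\tau\mapsto x(t)^T\theta(\tau)$ is maximal at $\tau=t$, so $x^T\dot\theta=0$. Hence $\dot g=d^T\dot\theta$, which proves (9).

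Put $\theta^*=A^Ty^*$. Using $\dot d=e+\dot e$, we obtain

$$\begin{aligned}\dot U&=-\|e\|^2-d^T(\theta-\theta^*)+\xi^T(y-y^*),\\ \dot V&=-\|\dot y\|^2+\xi^T\dot y-d^T(\theta-\theta^*)+\xi^T(y-y^*).\end{aligned}$$

Finally, $d^T(\theta-\theta^*)=[f(x)-x^T\theta^*]+g\ge g$. This proves (10). ■

*Lemma 4:* Let $x^*$ be $(K,s)$-recoverable, $R\ge K$, and $M=6KR$. There is $y^\circ\in Y^*$ with $\|y^\circ\|\le K\sqrt s$. At every state with

$$\|z-x^*\|\le5R\sqrt s,\qquad \|y-y^\circ\|\le4R\sqrt s \tag{11}$$

one has

$$\max\{\|d\|,\|z-x^*\|\}\le M(\|Ad\|+\|e\|), \tag{12}$$

$$\operatorname{dist}(y,Y^*)\le M\big(\|e\|+\operatorname{dist}(\theta,F)\big). \tag{13}$$

*Proof:* We have $\phi(u)\ge-\sqrt s\|u\|$, and (5) gives $\|u\|\le K\|Au\|$ whenever $\phi(u)<0$. Hence $\phi(u)+K\sqrt s\|Au\|\ge0$ for all $u$. This is the support function of the compact convex set

$$\{\theta'-A^Ty':\theta'\in F,\ \|y'\|\le K\sqrt s\}.$$

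That set therefore contains zero, which gives $y^\circ$.

Under (11), $\|y\|\le5R\sqrt s$. Thus

$$f(x)-f(x^*)\le\theta^Td=y^TAd-e^T(z-x^*)-\|e\|^2\le5R\sqrt s\,(\|Ad\|+\|e\|).$$

By (4), $\|d\|\le6KR\|Ad\|+5KR\|e\|$. Since $z-x^*=d-e$, (12) follows.

For (13), fix $\epsilon>0$ and let $y_\epsilon$ minimize

$$\tfrac12\|y'-y\|^2+\tfrac1{2\epsilon}\operatorname{dist}(A^Ty',F)^2$$

over $y'$. The proximal map $y\mapsto y_\epsilon$ is nonexpansive and fixes $y^\circ$, so $\|y_\epsilon\|\le5R\sqrt s$. Optimality gives

$$y-y_\epsilon=Au,\qquad u=\big(A^Ty_\epsilon-P_F(A^Ty_\epsilon)\big)/\epsilon.$$

The vector $u$ is normal to $F$ at $P_F(A^Ty_\epsilon)$. Therefore

$$\phi(u)=u^TP_F(A^Ty_\epsilon)\le u^TA^Ty_\epsilon\le5R\sqrt s\,\|Au\|.$$

Now (5) gives $\|u\|\le M\|Au\|$, however large the support of $u$ is. Consequently,

$$\|Au\|^2=u^TA^T(y-y_\epsilon)\le u^TA^Ty-\phi(u)\le M\|Au\|\operatorname{dist}(A^Ty,F).$$

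Thus $\|y-y_\epsilon\|\le M\operatorname{dist}(A^Ty,F)$. As $\epsilon\to0$, every cluster point of $y_\epsilon$ lies in $Y^*$. Since $A^Ty=\theta+e$, (13) follows. ■

### B. Dimension-Free Convergence

*Assumption 1:* The vector $x^*$ is $(K,s)$-recoverable, and $x^*$, $x(0)$, $z(0)$, and $y(0)$ have norm at most $R\sqrt s$, where $R\ge K$. We set $M=6KR$.

In the L₁ case, one can take $R=K$ if the network starts at rest and $\|x^*\|_\infty\le1$.

Take $y^*=y^\circ$. Since $g\le2f(x^*)\le2Rs$, we have

$$2U(0)\le8R^2s,\qquad W(0)\le10R^2s. \tag{14}$$

By (10), $\sqrt{2U}$ grows at rate at most $\|\xi\|$. Hence (11) holds for $t\le\sqrt s/\|\xi\|$, and for all $t$ if $\xi=0$.

*Theorem 1:* Under Assumption 1, the network (6) satisfies

$$\max\{\|x(t)-x^*\|,\|z(t)-x^*\|\}\le\frac{60M^2R\sqrt s}{t},\qquad 1\le t\le\frac{\sqrt s}{\|\xi\|}. \tag{15}$$

In particular, if $0<\|\xi\|\le\sqrt s$, the error at time $\sqrt s/\|\xi\|$ is at most $60M^2R\|\xi\|$.

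*Proof:* Put $N^2=\|v\|^2+\|\xi\|^2$. By (12), both $\|d\|$ and $\|z-x^*\|$ are at most $\sqrt3MN$. Consider

$$E=g-e^T(z-x^*)+6M^2N^2,$$

which satisfies $0\le E\le g+8M^2N^2$. By (9) and Young's inequality,

$$\begin{aligned}\dot E&\le-\|v\|^2+\xi^T\dot y-(d+z-x^*)^T\dot e-12M^2\|\dot e\|^2\\&\le-\|v\|^2+\big(\tfrac14\|v\|^2+\|\xi\|^2\big)+\tfrac14N^2\\&=-\tfrac12\|v\|^2+\tfrac54\|\xi\|^2.\end{aligned} \tag{16}$$

On the other hand, (10) and (11) give

$$\dot W\le-\tfrac34\|v\|^2-2g+\|\xi\|^2+8R\sqrt s\,\|\xi\|.$$

For $t$ as in (15), $t\|\xi\|\le\sqrt s$ and $t\|\xi\|^2\le s$. Together with (14), this yields

$$\int_0^t\big(\tfrac34\|v\|^2+2g\big)\,d\tau\le19R^2s,\qquad \int_0^tE\,d\tau\le220M^2R^2s.$$

Multiply (16) by $\tau$ and integrate by parts. Since $\|v\|$ is nonincreasing and $E\ge0$,

$$\frac{t^2}4\|v(t)\|^2\le\frac12\int_0^t\tau\|v\|^2d\tau\le\int_0^tE\,d\tau+\frac58s.$$

Hence $N(t)\le30MR\sqrt s/t$, and (15) follows. ■

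*Theorem 2:* Let Assumption 1 hold with $\xi=0$, and let $f$ be the L₁-norm of $x$ or of a subvector of $x$. Let $\alpha\in(0,1]$ be a lower bound for the nonzero magnitudes $|x_i^*|$ that enter $f$. Then

$$\|x(t)-x^*\|\le4M\alpha\exp\left(-\frac{t-T_0}{16M^2}\right)\quad\text{for } t\ge T_0=\frac{8M^2(2+\ln s)}{\alpha}. \tag{17}$$

*Proof:* Let $W_*$ be the minimum of $W$ over $y^*\in Y^*$, and put $Q=\|v\|^2+2g$. The bound $\dot W\le-Q$ holds for every $y^*$, so $\dot W_*\le-Q$ almost everywhere.

Write $\chi=\operatorname{dist}(\theta,F)$. Lemma 4 gives $W_*\le4M^2(Q+\chi^2)$.

For each nonzero $x_i^*$ that enters $f$, let $c_i=|\theta_i-\operatorname{sign}(x_i^*)|\in[0,2]$. Then $\chi^2=\sum c_i^2$ and $g=\sum|x_i^*|c_i\ge\alpha\sum c_i$. Thus

$$\chi^2\le\min\{Q/\alpha,\ Q^2/\alpha^2\}.$$

Put $r=W_*/(8M^2)$. Then $Q\ge r$ or $\chi^2\ge r$. In either case,

$$Q\ge\psi(r):=\begin{cases}\alpha r,&r\ge1\\ \alpha\sqrt r,&\alpha^2\le r\le1\\ r,&0\le r\le\alpha^2.\end{cases} \tag{18}$$

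Hence $8M^2\dot r\le-\psi(r)$, and $r(0)\le s$ by (14). The first regime lasts at most $8M^2\alpha^{-1}\ln s$, and the second at most $16M^2\alpha^{-1}$. Afterward, $r\le\alpha^2\exp(-(t-T_0)/(8M^2))$. Finally, $\|d\|^2\le2W_*=16M^2r$. ■

*Remark 1:* Neither theorem uses a bound on $\|A\|$, a bound on the number of active neurons, or strict complementarity at the limit. The estimate (10) alone gives only the order $t^{-1/2}$. The function $E$ lets us apply the time-weighted argument that is classical for gradient flows [22], although (8) is not a gradient flow.

*Remark 2:* The argument also covers low-rank recovery. Let $f$ be the nuclear norm, and let $\alpha\le1$ bound the nonzero singular values of $x^*$ from below. For a singular pair $(a_i,a_i')$ of $x^*$, both $\|\theta a_i'-a_i\|^2$ and $\|\theta^Ta_i-a_i'\|^2$ are at most $2(1-a_i^T\theta a_i')$. Summing gives $\chi^2\le4g/\alpha$ in the Frobenius norm. Under Assumption 1 with $\xi=0$, it follows that $W_*(t)\le W_*(0)\exp(-\alpha t/(10M^2))$.

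A continuous-time rate can be inflated by raising the gains. The next result shows that, under an upper isometry bound, the rate in Theorem 2 survives explicit discretization with a dimension-free step.

*Corollary 1:* In Theorem 2, let $f=\|\cdot\|_1$. Suppose that every submatrix of at most $k$ columns of $A$ has norm at most $a$, where $k\ge100(1+a)^2R^2s$. Then the $j$th Euler iterate of (8) with step $\gamma=1/(3+a^2)$ satisfies (17) with $t=j\gamma/2$.

*Proof:* Put $B=R\sqrt s$. If $\|z\|,\|y\|\le10B$, any $k$ entries of $w=z+A^Ty$ have norm at most $\sqrt k$. Thus fewer than $k$ entries exceed one in magnitude.

Assume inductively that $W\le10B^2$ for $y^*=y^\circ$. Then (11) holds, and

$$\|z\|\le6B,\qquad \|y\|,\|d\|\le5B,\qquad \|e\|\le10B.$$

Since $d$ is $2k$-sparse, $\|Ad\|\le8aB$. Hence $\|z\|,\|y\|\le10B$ on the whole next Euler segment.

Up to a constant, $\frac12\|d\|^2+g$ equals $\frac12\|\Psi(w)\|^2-w^Tx^*$. Thus $W$ is continuously differentiable, and on the segment its second derivative in the direction $v$ is at most $(3+a^2)\|v\|^2$. By (10), the step decreases $W$ by at least $\gamma Q/2$, for every $y^*\in Y^*$. This closes the induction.

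By (18), $r$ decreases by at least $\gamma\psi(r)/(16M^2)$. Since $\psi$ is increasing, a primitive of $1/\psi$ decreases by at least $\gamma/(16M^2)$ per step. The proof ends as for Theorem 2. ■

### C. Necessity of Robust Recovery

*Theorem 3:* Let $s\le n$ be an integer and $R,T\ge1$. Consider all signals $x^*$ with exactly $s$ nonzero entries, each of magnitude at least one, and with $\|x^*\|\le2\sqrt s$. Suppose that for each of them, (8) with $b=Ax^*$ has an equilibrium $(x^*,y^*)$ such that $\|y^*\|\le R\sqrt s$ and

$$y(0)=y^*,\quad\|z(0)-x^*\|\le\sqrt s\quad\Longrightarrow\quad\|z(T)-x^*\|\le\sqrt s/2.$$

Then every $s$-sparse vector is $(8T(R+1),s)$-recoverable.

*Proof:* Fix a set $S$ of size $s$ and a vector $u$ with $\|u\|=\sqrt s$. Put $x_i^*=-\operatorname{sign}(u_i)(1+|u_i|)$ on $S$, with $\operatorname{sign}(0)=1$, and $x_i^*=0$ elsewhere. For $x'=x^*+u$,

$$D:=\|x'\|_1-\|x^*\|_1=\|u_{S^c}\|_1-\|u_S\|_1.$$

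Start at $(x',y^*)$. By Lemma 3, $\|y\|\le(R+1)\sqrt s$. With $\theta^*=A^Ty^*$, the subgradient inequality gives

$$\begin{aligned}\frac12\frac d{dt}\big(\|z-x'\|^2+\|y-y^*\|^2\big)&=-\|e\|^2-y^TAu+\theta^T(x'-x)+d^T\theta^*\\&\le(R+1)\sqrt s\,\|Au\|+D.\end{aligned}$$

Since $\|z(T)-x'\|\ge\sqrt s/2$, integration yields

$$\|u\|\le8T\big((R+1)\|Au\|+D/\sqrt s\big).$$

This inequality is homogeneous, so it holds for all $u$. For any $\bar x$ supported on $S$, we have $\|\bar x+u\|_1-\|\bar x\|_1\ge D$. Hence (4) holds at $\bar x$. ■

Conversely, suppose that all $s$-sparse vectors are $(K,s)$-recoverable. Then Lemma 4 and Theorem 1 give the hypothesis of Theorem 3 with $R=\max\{3,K\}$ and $T=120M^2R$. For a family of matrices, uniform robust recovery and uniform dimension-free convergence in this sense are therefore equivalent.

### D. Derivative Feedback Is Not Dimension-Free

*Theorem 4:* Let $x^*\ne0$ be the unique solution of (1), and let $C=A_{S^c}A_{S^c}^T$. Suppose that

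$$\varrho=\|A_S\|^2/\lambda_{\min}(C)\le1/64.$$

Then (7) has trajectories, starting arbitrarily close to an equilibrium, for which $\|x(t)-x^*\|$ is not $o(\exp(-8\varrho t))$.

*Proof:* Near the equilibrium given by Lemma 2, the deviations of the states obey

$$\dot w_S=-A_S^T\lambda,\qquad \dot w_{S^c}=-w_{S^c}-A_{S^c}^T\lambda,\qquad \dot\lambda=A_Sw_S+A\dot w.$$

Here $\frac d{dt}(\|w\|^2+\|\lambda\|^2)=-2\|\dot w\|^2$, so small solutions of this linear system solve (7) for all time. Eliminating $w_{S^c}$ and $\lambda$ shows that, for $0<|\mu|<1$, there is a mode with $w_S=\exp(\mu t)u$ whenever

$$\big[\mu^2I+(1+\mu)^2H(\mu)\big]u=0,\qquad H(\mu)=A_S^T\big((1+\mu)I+C\big)^{-1}A_S.$$

On the circle $|\mu|=2\sqrt\varrho\le1/4$, we have $\|(1+\mu)^2H(\mu)\|<|\mu|^2$. Thus $\det[\mu^2I+\tau(1+\mu)^2H(\mu)]$ has no zero on that circle for $\tau\in[0,1]$. By the argument principle, it has a zero $\mu$ inside for $\tau=1$. This zero is not the origin, because $H(0)$ is positive definite.

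For a corresponding unit null vector $u$, we have $\mu^2=-(1+\mu)^2\bar u^TH(\mu)u$. The last factor is a nonnegative combination of numbers $(1+\mu+c)^{-1}$ with $c>0$, so its argument has magnitude at most $\arcsin|\mu|$. Hence $\arg\mu$ is within $\frac32\arcsin|\mu|\le2|\mu|$ of $\pm\pi/2$, and

$$|\operatorname{Re}\mu|\le2|\mu|^2\le8\varrho.$$

A small multiple of the real part of this mode is the required trajectory. ■

*Remark 3:* The ratio $\varrho$ is unchanged by scaling $A$. For Gaussian $A$ with $s\le m$ and $n/m$ large, the usual singular value bounds [2, Ch. 9] give $\varrho=O(m/n)$ with high probability. Networks (6) and (7) have the same operation count in [1, Table I], yet their worst-case rates differ by at least the order $n/m$ when $K$ and $R$ are bounded.

## IV. Collective Neurodynamic Approaches for Problem (1)

Agent $k$ holds a block $A_k$ of rows or of columns, and $\mathbf A=\operatorname{diag}(A_1,\dots,A_h)$. In the row case it also holds $b_k$, and $A_{k,S}$ denotes the columns of $A_k$ in $S$. With stacked output $\mathbf x=\Psi(w)$, the row-decomposed network [1, eq. (27)] is

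$$\dot w=-P_\Omega(w)-\mathbf A^T\lambda-Lu-L^2\mathbf x,\qquad \dot\lambda=\mathbf A\mathbf x-b,\qquad \dot u=L\mathbf x. \tag{19}$$

Unlike (6), it does not damp the measurement residual. Its convergence therefore depends on differences between the agents' data.

*Theorem 5:* Let $x^*\ne0$ be the unique solution of (1), and put $G_k=A_{k,S}^TA_{k,S}$. All outputs of (19) converge to $x^*$ from every initial state if and only if $G_1,\dots,G_h$ have no common eigenvector with a common eigenvalue. Otherwise, (19) has a periodic solution with nonconstant output. The same holds with $L$ in place of $L^2$.

*Proof:* Take $\theta^*=A^Ty^*$ from Lemma 2, and put $w_k^*=x^*+\theta^*$ and $\lambda^*=-hy^*$. The vectors $hA_k^Ty_k^*-\theta^*$ sum to zero, so they are the blocks of some $Lu^*$. This gives an equilibrium. The function

$$\sum_k\Big(\tfrac12\|x_k-x^*\|^2+\|x^*\|_1-\theta_k^Tx^*\Big)+\tfrac12\|\lambda-\lambda^*\|^2+\tfrac12\|u-u^*\|^2$$

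is continuously differentiable and has bounded sublevel sets. Its derivative along (19) is

$$-\sum_k(x_k-x^*)^T(\theta_k-\theta^*)-\mathbf x^TL^2\mathbf x.$$

By LaSalle's principle, every trajectory approaches a compact invariant set on which both terms vanish. There all $x_k$ equal a common vector $x$, and $u$ is constant in time. Moreover, $x_{S^c}=0$ because $|\theta_i^*|<1$ off $S$, and $\theta_{k,S}=\operatorname{sign}(x_S^*)$. Differentiating the first equation of (19) on $S$ gives, for $d=x-x^*$,

$$\ddot d_S=-G_kd_S\quad\text{for every }k. \tag{20}$$

A bounded solution for $k=1$ is a constant plus finitely many sinusoids. By (20), the constant lies in every $\ker G_k$, so it vanishes because $A_S$ is injective. Each coefficient vector $q$ at frequency $\omega$ satisfies $G_kq=\omega^2q$ for all $k$. Without a common eigenpair, $d=0$, which proves convergence.

Conversely, let $G_kq=\omega^2q$ for all $k$, with $q\ne0$. Injectivity of $A_S$ gives $\omega\ne0$. Put

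$$w_{k,S}=w_{k,S}^*+\epsilon q\cos\omega t,\qquad \lambda_k=\lambda_k^*+\frac\epsilon\omega A_{k,S}\,q\sin\omega t,\qquad u=u^*.$$

Off $S$, let $w_k$ be the periodic solution of $\dot w_k=-(w_k-\theta^*)-A_k^T(\lambda_k-\lambda_k^*)$. For small $\epsilon$, no entry of $w$ crosses $\pm1$, so these functions solve (19). ■

*Remark 4:* Let two agents hold the rows $(1,1,0)$ and $(1,0,1)$, with $b=(1,1)^T$. The unique solution is $(1,0,0)^T$ and $G_1=G_2=1$, so the unconditional convergence stated in [1, Th. 4] fails. It also fails for every uniquely recoverable 1-sparse signal when a $\pm1$ matrix is split into equal blocks. For independent Gaussian blocks, $G_1$ and $G_2$ almost surely share no positive eigenvalue, so the conclusion of that theorem holds whenever the solution is unique.

We now build collective networks from (8), with a consensus gain $\beta>0$. For the row decomposition, agent $k$ runs

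$$\begin{cases}x_k=\Psi(z_k+hA_k^Ty_k-p_k)\\ \dot z_k=x_k-z_k\\ \dot y_k=b_k-A_kx_k\\ \dot p_k=\beta(L\mathbf x)_k.\end{cases} \tag{21}$$

For the column decomposition, where $x_k$ is the $k$th block of $x$, it runs

$$\begin{cases}x_k=\Psi(z_k+A_k^Ty_k)\\ \dot z_k=x_k-z_k\\ \dot y_k=b-hA_kx_k-p_k-\beta(Ly)_k\\ \dot p_k=\beta(Ly)_k.\end{cases} \tag{22}$$

Both networks are inverse-free. Neighbors exchange only $x_k$ in (21) and only $y_k$ in (22).

*Theorem 6:* Let $x^*$ be $(K,s)$-recoverable with $\|x^*\|\le R\sqrt s$ and $R\ge K$. Let the networks start at rest, and suppose that

$$\beta\lambda_2\ge\Gamma^2,\qquad \Gamma=\max\Big\{1,\ \sqrt h\max_k\|A_k\|\Big\}. \tag{23}$$

Then the output bound (15), and (17) when $\xi=0$, hold with $(K,R)$ replaced by $(3K,3R)$ in the following sense.

1) For (21), they bound $(\sum_k\|x_k-x^*\|^2)^{1/2}$, with $s$ replaced by $hs$ and $\|\xi\|$ by $\sqrt h\|\xi\|$.
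2) For (22), they bound $\|x-x^*\|$, with $s$ and $\|\xi\|$ unchanged.

*Proof:* 1) Apply (8) to the L₁-norm on $R^{hn}$, with operator and data

$$\mathcal A\mathbf x=\big(\sqrt h\,\mathbf A\mathbf x,\ \sqrt\beta L^{1/2}\mathbf x\big),\qquad \big(\sqrt h\,b,\ 0\big).$$

Write its dual state as $(\sqrt h\,y,u)$ and put $p=-\sqrt\beta L^{1/2}u$. This gives (21). The signal is $1_h\otimes x^*$, and it remains to verify (4).

For a deviation $\mathbf d$ from this signal, let $\bar d$ be the mean of its blocks and $\tilde d=\mathbf d-1_h\otimes\bar d$. Let $a_1$ and $a_2$ be the norms of the two components of $\mathcal A\mathbf d$. By (23),

$$\Gamma\|\tilde d\|\le a_2,\qquad \sqrt h\|A\bar d\|\le a_1+a_2.$$

Put $D=\sum_k\|x^*+d_k\|_1-h\|x^*\|_1$. Convexity gives $\|x^*+\bar d\|_1-\|x^*\|_1\le D/h$. Thus, by (4),

$$\|\mathbf d\|\le\sqrt h\|\bar d\|+\|\tilde d\|\le K\Big(a_1+2a_2+\frac{D_+}{\sqrt{hs}}\Big)\le3K\Big(\|\mathcal A\mathbf d\|+\frac{D_+}{\sqrt{hs}}\Big).$$

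2) Use variables $(x,\zeta)$ with $\zeta\in\operatorname{range}(L)$, and take $f(x,\zeta)=\|x\|_1$, that is, $\Omega=[-1,1]^n\times\{0\}$. Apply (8) with operator and data

$$\mathcal A(x,\zeta)=\sqrt h\,\mathbf Ax+\sqrt\beta L^{1/2}\zeta,\qquad 1_h\otimes b/\sqrt h.$$

Write its state as $(z,z_\zeta,y/\sqrt h)$ and put $p=\sqrt{h\beta}L^{1/2}z_\zeta$. This gives (22).

The consensus component of $\mathcal A(x,\zeta)$ is $1_h\otimes Ax/\sqrt h$. Choose $\zeta^*$ to cancel the remaining component at $x^*$. By (23), $\|\zeta^*\|\le\|x^*\|$. The lifted noise has norm $\|\xi\|$.

For a deviation $(d,\zeta)$ with $a=\|\mathcal A(d,\zeta)\|$, we have $\|Ad\|\le a$ and $\|\zeta\|\le a+\|d\|$. Hence $\|(d,\zeta)\|\le2\|d\|+a$, and (4) holds with constant $3K$.

In both cases, Theorems 1 and 2 apply. ■

## V. Analytic Examples

### A. Gaussian Measurements Up to the Phase Transition

*Example 1:* Let $x^*$ have exactly $s$ nonzero entries, and let $A$ have independent $N(0,1/m)$ entries. For a standard Gaussian vector $\nu\in R^n$, put

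$$m^*=\min_{\tau\ge0}\mathbb E\operatorname{dist}(\nu,\tau F)^2=\min_{\tau\ge0}\big[s(1+\tau^2)+(n-s)\mathbb E(|\nu_1|-\tau)_+^2\big].$$

This is the Donoho–Tanner threshold. For fixed $s/n$ and large $n$, problem (1) fails with high probability when $m$ is a fixed fraction below $m^*$ [23].

*If $\eta=1-\sqrt{m^*/m}>0$, then $x^*$ is $(4/\eta,s)$-recoverable with probability at least $1-2\exp(-\eta^2m/32)$.*

We use the Gaussian width method of [24]. Gordon's theorem [25] states that, for a closed subset $Z$ of the unit sphere,

$$\sqrt m\min_{u\in Z}\|Au\|\ge\sqrt{m-1}-\mathbb E\max_{u\in Z}\nu^Tu-t$$

with probability at least $1-\exp(-t^2/2)$. Put $\kappa=\eta/4$. We may assume $\kappa\sqrt m\ge1$, since the claim is otherwise vacuous.

Take $Z=\{u:\|u\|=1,\ \phi(u)\le\kappa\sqrt s\}$. The minimizing $\tau$ satisfies $\tau^2s\le m$, and $\nu^Tu\le\operatorname{dist}(\nu,\tau F)+\tau\phi(u)$ for unit $u$. The expectation above is therefore at most $(1-\eta+\kappa)\sqrt m$. With $t=\kappa\sqrt m$, we get $\|Au\|\ge\kappa$ on $Z$. Unit vectors outside $Z$ have $\phi(u)/\sqrt s>\kappa$, so (5) holds with $K=1/\kappa$.

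Thus, from rest and with $\|x^*\|_\infty\le1$, the constants in Theorems 1, 2, and 6 depend only on $\eta$.

### B. Sharpness of the Settling Time

*Example 2:* Fix an integer $q\ge2$ and put $\rho=1/q$. Divide the coordinates into $J$ groups of sizes $N_j^2$, where $N_j=q^{J-j}$, and let $s=\sum_jN_j^2$. Let $\iota_j$ be the normalized indicator of group $j$. Take

$$A=I-\rho\sum_{j<J}\iota_{j+1}\iota_j^T,\qquad x^*=\alpha1_s,\qquad 0<\alpha\le\frac1{3\sqrt s}.$$

All singular values of $A$ lie in $[1-\rho,1+\rho]$. A compressive example is obtained by appending any sensing matrix as a separate diagonal block.

For stage $k=1,\dots,J$, define

$$\bar x^{(k)}=\alpha\sum_{j<k}N_j\frac{1-\rho^{2(k-j)}}{1-\rho^{2k}}\,\iota_j,\qquad c_k=\frac{1-\rho^2}{1-\rho^{2k}}\le1.$$

Direct calculation gives

$$b-A\bar x^{(k)}=\alpha c_kN_k\sum_{j\le k}\rho^{k-j}\iota_j,\qquad A^T(b-A\bar x^{(k)})=\alpha c_kN_k\iota_k.$$

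Let stage $k$ last $1/(\alpha c_k)$. Starting from $\bar y(0)=0$, let $\dot{\bar y}=b-A\bar x^{(k)}$ during that stage. The entries of $A^T\bar y$ then equal one on earlier groups, rise from zero to one on group $k$, and vanish on later groups. By (3), $(z,y)=(\bar x^{(k)},\bar y)$ solves (8) during each stage.

The coefficients of $\bar x^{(k)}$ increase with $k$, so the norms of its jumps sum to at most $\alpha\sum_jN_j\le2\alpha\sqrt s$. By Lemma 3, the trajectory from rest stays within this distance of $(\bar x^{(k)},\bar y)$. Before stage $J$, the last entry of $w$ therefore has magnitude at most $2\sqrt2\,\alpha\sqrt s<1$, and the last output is zero. Hence

$$\|x(t)-x^*\|\ge\alpha\quad\text{for } t\le\frac{J-1}\alpha,\qquad J-1\ge\frac{\ln(3s/4)}{2\ln q}.$$

The order $\alpha^{-1}\ln s$ in Theorem 2 is thus attained, even for matrices arbitrarily close to an isometry. Moreover, $x(t)=0$ throughout stage 1. At $t=1/\alpha$, the error equals $\sqrt s/t$, which is the order in Theorem 1.

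### C. Necessity of a Large Gain in the Row Network

*Example 3:* Let $A$ have entries $\pm m^{-1/2}$, with one row per agent, so that (23) reads $\beta\lambda_2\ge n$. Let $x^*$ have $s\ge100$ nonzero entries equal to $\pm1$, and suppose $b=Ax^*$ has norm at most $2\sqrt s$. Run (21) from rest with any $\beta$. Assume that at time $t$ every $x_k$ and $z_k$ is within $1/2$ of $x^*$.

Put $e_k=x_k-z_k$. Then $\|e_k\|\le1$, $\theta_{k,S}=x_S^*$, and

$$p_k=mA_k^Ty_k-\theta_k-e_k.$$

Since $\sum_kp_k=0$, we obtain $b^Ty\ge s-\sqrt s$, so $\|y\|\ge(\sqrt s-1)/2$. The same identity gives

$$\|p\|\ge\sqrt{mn}\,(\|y\|-2)\ge\sqrt{mns}/4.$$

By (9), the speed of the lifted system never exceeds its initial value $\sqrt m\|b\|$. Hence $\|p\|\le2t\sqrt{\beta\lambda_hms}$, and

$$t\ge\frac18\sqrt{\frac n{\beta\lambda_h}}.$$

On graphs with bounded $\lambda_h/\lambda_2$, the gain in (23) is therefore of the smallest order that allows (21) a dimension-free settling time on these instances.

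## VI. Conclusion

For signals and initial states of bounded amplitude, the augmented Lagrangian network of [1] converges at a dimension-free rate whenever L₁-minimization is robust. Uniformly over sparse signals, it does so only then. The derivative-feedback network lacks this property, and the original row-decomposed network can fail to converge. The collective networks (21) and (22) retain the centralized rate under the gain condition (23).

The polynomial dependence on $K$ and $R$ has not been optimized, so the exact slowdown near the phase transition remains open. We have also not determined the rate of the column-decomposed network of [1].
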